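# System Interpolation with Bounded Inputs: Actuator Headroom vs. Intersample Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** System interpolation executes a discrete-time plan by input and state trajectories that are piecewise polynomial of degree $N$. We ask how much input amplitude this requires, and how closely the state can then follow the planned motion between samples. We answer both questions with exact leading constants as $N\to\infty$, for a controllable linear system, its zero-order-hold model, planned states in a bounded set, and planned inputs in the unit box. The least sufficient input bound is $1+cN^{-2}+o(N^{-2})$. The constant $c$ is explicit and tends to $8\lfloor(\mu+1)^2/4\rfloor$ as the sampling time $\tau$ tends to zero, where $\mu$ is the controllability index. Under a fixed bound $\gamma>1$, the least worst-case deviation from the hold trajectory is asymptotic to $2\tau\beta\,\delta(\gamma)N^{-2}$, where $\beta$ is a norm of the input matrix and $\delta$ is the same function for all systems. This function behaves like $4-18\pi^{-2/3}(\gamma-1)^{1/3}$ near $\gamma=1$ and first reaches its minimum $\pi/4$ at $\gamma=1.6824\ldots$. Lastly, for an arbitrary discrete-time model, every step that a bounded measurable input executes inside a convex set can be interpolated with input excess and constraint violation $O(N^{-2})$.

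## I. Introduction

Autonomous systems are commonly controlled in layers. A plan is computed for a discrete-time model and then executed by a continuous-time plant. The execution must respect actuator limits and safety requirements at all times, including those between samples.

Pirastehzad and Besselink [1] formalize execution through *system interpolation*. The continuous-time input and state must pass through their planned values and be polynomials of degree at most $N$ on each sampling interval. The resulting input is continuous, but nothing limits its amplitude.

This matters even for the exact zero-order-hold (ZOH) model. Suppose that a plan for an integrator applies $+1$ on one interval and $-1$ on the next. An interpolating input must reach $-1$ by the end of the first interval and still have mean $+1$ on it. It therefore exceeds the planned amplitude, and the state leaves the hold trajectory. This paper determines the unavoidable size of these two effects and the trade-off between them.

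### A. Related Works

The paper [1] characterizes interpolation by a subspace inclusion and bounds the intersample violation of a given interpolant. Its bound [1, Theorem 4] contains a term that does not decay with $N$. Unconstrained steering by polynomial inputs is classical [2]. In optimal control, pseudospectral methods have convergence rates under smoothness assumptions [3], Bernstein transcriptions are consistent when the dynamics are relaxed [4], and polynomial slack functions have rates governed by junction regularity [5]. Intersample constraints for held inputs can be verified as in [6]. To our knowledge, neither the least input amplitude nor the least intersample deviation of system interpolation has been determined.

The closest mathematical results are derivative inequalities for polynomials. The two extreme values of our trade-off curve are limiting forms of Schur's inequality for polynomials vanishing at the endpoints [7] and Bernstein's inequality for monotone polynomials [8]. The Bessel extremal function for the latter case also appears in [9]. Our weighted estimate follows Szegő's outer-function method [10], and our small-$\tau$ analysis uses the scaling familiar from fast controls [11].

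### B. Contributions

First, we introduce the system-independent curve $\delta$ that joins these two classical cases. We locate the point at which it becomes constant and prove a cube-root law, with its exact constant, at the other end (Theorem 1).

Second, for the ZOH model of any controllable system with box-bounded inputs, we show that $\delta$ gives the optimal deviation whenever the headroom $\gamma-1$ is much larger than $N^{-2}$ (Theorem 2).

Third, in the same setting, we treat headroom $gN^{-2}$. We find the feasibility threshold $g=c$ and the optimal deviation for $g>c$ (Theorem 3). We also show that $c$ does not vanish under fast sampling (Proposition 1).

Fourth, we prove that the rate $N^{-2}$ persists for arbitrary discrete-time models and convex state constraints, provided that a bounded measurable execution exists (Theorem 4).

Section II states the problem, and Section III collects the tools. Section IV studies $\delta$, Section V treats the ZOH model, and Section VI treats general models. Section VII gives examples, and Section VIII concludes.

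### C. Notation

We write $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ for the Euclidean, sum, and maximum norms, and set $\mathbb U=[-1,1]^m$. The norm $\|\cdot\|$ is the supremum of $|\cdot|$, taken over $[0,\tau]$ for signals and over $\mathbb R$ otherwise. The distance from a point to a set is denoted by $\operatorname{d}$.

A function *of type $\nu$* is an entire function of exponential type at most $\nu$. If it is bounded on $\mathbb R$, then [12, Chapter 6]
$$|F(z)|\le\|F\|\,e^{\nu|\operatorname{Im}z|}.\tag{1}$$
Uniformly bounded families of a fixed type are therefore normal, by Montel's theorem.

## II. Problem Statement

Consider
$$\Sigma_c:\ \dot x=Ax+Bu,\qquad \Sigma_d:\ x_d(i+1)=A_dx_d(i)+B_du_d(i),$$
with states in $\mathbb R^n$ and inputs in $\mathbb R^m$. Throughout, $(A,B)$ is controllable, $\tau>0$ is fixed, and $\mathcal X\subset\mathbb R^n$ is nonempty and bounded. A *step* is a triple $(x_0,a,b)\in\mathcal X\times\mathbb U\times\mathbb U$, representing $(x_d(i),u_d(i),u_d(i+1))$.

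**Definition 1.** An *$N$-th order interpolant* of a step is a trajectory $(x,u)$ of $\Sigma_c$ on $[0,\tau]$ whose components are polynomials of degree at most $N$ and satisfy
$$x(0)=x_0,\quad x(\tau)=A_dx_0+B_da,\quad u(0)=a,\quad u(\tau)=b.\tag{2}$$

Interpolants of consecutive steps concatenate to an interpolation in the sense of [1]; see [1, Proposition 1]. Our one-step bounds thus hold over any horizon on which the planned states stay in $\mathcal X$.

The *ZOH model* is $A_d=e^{A\tau}$, $B_d=\int_0^\tau e^{At}B\,dt$. For this model, let $\bar x$ be the response from $x_0$ to the constant input $a$.

**Definition 2.** For the ZOH model and $\gamma\in[1,\infty]$, the *optimal deviation* is
$$D_N(\gamma)=\sup_{(x_0,a,b)}\ \inf\|x-\bar x\|.$$
The infimum is over $N$-th order interpolants with $|u(t)|_\infty\le\gamma$ on $[0,\tau]$, and $\inf\emptyset=\infty$. The *interpolation gain* is
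$$\Gamma_N=\inf\{\gamma\ge1:D_N(\gamma)<\infty\}.$$

Thus $D_N(\gamma)$ is the radius of the thinnest tube around the hold trajectory in which every step can be interpolated. We seek the asymptotics of $D_N$ and $\Gamma_N$.

## III. Polynomial Trajectories and Bessel Functions

Put
$$t(\theta)=\tau\cos^2(\theta/2),\qquad y(t)=2\sqrt{1-t/\tau},\qquad Y_F(s)=\frac12\int_0^sF(v)\,v\,dv .$$
If $F$ is even and entire, then $F(\nu y(t))$ is entire in $t$, and
$$\int_t^\tau F(\nu y(t'))\,dt'=\tau\nu^{-2}\,Y_F(\nu y(t)).\tag{3}$$
The first lemma turns entire inputs into exact interpolants.

**Lemma 1.** *Fix $\kappa\in(0,1)$ and $\zeta,C_0>0$. Let $f$ be an entire input, real on $\mathbb R$, with*
$$|f(t(\theta))|\le C_0e^{\kappa N\zeta}\qquad(|\operatorname{Im}\theta|\le\zeta).\tag{4}$$
*Let $x_f$ be its response from $x_0\in\mathcal X$, and suppose that $(x_f,f)$ satisfies (2) up to errors of size $\varepsilon$. For large $N$, the step has an $N$-th order interpolant with*
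$$\|x-x_f\|+\|u-f\|\le C_1\varepsilon+Ce^{-(1-\kappa)N\zeta}.$$
*Here $C_1$ depends only on $(A,B,\tau)$. Neither $C$ nor the threshold for $N$ depends on $f$ or on the step.*

*Proof.* Choose $K$ with $A+BK$ nilpotent, and write $u=Kx+v$. A polynomial $v$ of degree $d$ then produces a polynomial trajectory of degree at most $d+n$.

The image of the strip in (4) under $t(\cdot)$ is a filled ellipse containing $[0,\tau]$. Variation of constants along segments shows that $v_f=f-Kx_f$ is $O(e^{\kappa N\zeta})$ on this ellipse. Its $k$-th Chebyshev coefficient is therefore $O(e^{(\kappa N-k)\zeta})$. Truncation at degree $N-n$ gives a polynomial trajectory from $x_0$ within $O(e^{-(1-\kappa)N\zeta})$ of $(x_f,f)$.

It remains to correct the boundary values. For zero initial state, the continuous linear map $v\mapsto(u(0),u(\tau),x(\tau))$ is onto when $v$ ranges over continuous functions, by controllability. By density, it is already onto on polynomials of some fixed degree. A right inverse supplies the correction. ∎

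By (1), if $F$ is even, bounded, and of type $\nu_0$, then
$$|F(\nu y(t(\theta)))|\le\|F\|e^{2\nu_0\nu\sinh(\zeta/2)}\qquad(|\operatorname{Im}\theta|\le\zeta).$$
Hence (4) holds for $F(\nu y)$, with small $\zeta$, whenever $\nu_0\nu/N$ stays below a constant smaller than one.

Conversely, let $p_N$ be polynomials of degree at most $N$, uniformly bounded on $[0,\tau]$. The functions $p_N(t(s/N))$ are even and of type $1$. A subsequence converges locally uniformly to an even bounded function $F$ of type $1$, and a change of variables gives
$$N^2\int_{t(s/N)}^\tau p_N\,dt\longrightarrow\tau Y_F(s)\qquad(s\ge0).\tag{5}$$

We use the following facts from [13]. The function $\Lambda(z)=2J_1(z)/z$ is even and of type $1$, with $\Lambda(0)=1$, $\Lambda''(0)<0$, and $|\Lambda|<1$ elsewhere on $\mathbb R$. For $\omega,\omega'>0$,
$$\frac12\int_0^\infty\Lambda(\omega s)\Lambda(\omega's)\,s\,ds=\max\{\omega,\omega'\}^{-2}.\tag{6}$$
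In the closed upper half-plane, the Hankel function $H=H_1^{(1)}$ satisfies $H(z)\sim-2i/(\pi z)$ at zero and
$$H(z)=\sqrt{2/(\pi z)}\;e^{i(z-3\pi/4)}\big(1+O(1/z)\big)\tag{7}$$
at infinity. For $s>0$, we have $\operatorname{Re}H(s)=J_1(s)$ and $H(-s)=\overline{H(s)}$.

In particular, $E(s)=\Lambda(s/2)^2$ is even and of type $1$, with
$$0\le E\le E(0)=1,\qquad E(s),\,E'(s)=O(s^{-3}),\qquad Y_E(\infty)=4.$$

**Lemma 2.** *Let $\chi(r)=\min\{1,|r|^{-3}\}$. If $G$ is even, of type $1$, and bounded and nonnegative on $\mathbb R$, then*
$$\frac12\int_0^\infty G(s)\chi(s/R)\,s\,ds\ \ge\ \Big(4-\frac{48}{\pi R}+o(R^{-1})\Big)G(0)\qquad(R\to\infty),$$
*with a remainder independent of $G$. In particular, $Y_G(\infty)\ge4G(0)$.*

*Proof.* By Akhiezer's factorization theorem [12, Section 7.5], $G=|p|^2$ on $\mathbb R$ for some $p$ of type $1/2$. Its even part $f$ satisfies $|f|^2\le G$ on $\mathbb R$ and $|f(0)|^2=G(0)$.

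In the upper half-plane, define
$$h(z)=\exp\Big(\frac{3iz}{\pi}\int_1^\infty\frac{\log v}{v^2-z^2}\,dv\Big).$$
The function $\log|h|$ is the Poisson integral of the Lipschitz function $\frac12\log\chi$. Thus $h$ extends continuously to $\mathbb R$, where $|h|^2=\chi$ and $h(-r)=\overline{h(r)}$, and $|h(z)|\le C|z+i|^{-3/2}$. Since $\log h(z)=3iz/\pi+O(z^3)$ near zero, we can write
$$M(z)=h(z)e^{-3iz/\pi},\qquad M(r)=\sqrt{\chi(r)}\,e^{i\phi(r)},\qquad|e^{2i\phi(r)}-1|\le C\min\{1,|r|^3\}.$$

Set $\omega=\frac12+\frac3{\pi R}$. By (1) and (7), $f(z)H(\omega z)M(z/R)=O(|z|^{-2})$ at infinity in the upper half-plane. Integrating along the real axis, indented at zero, gives
$$f(0)=\omega\int_0^\infty f(s)\operatorname{Re}\big[H(\omega s)M(s/R)\big]\,ds .$$
The Cauchy–Schwarz inequality yields
$$G(0)\le\omega^2I_R\int_0^\infty G(s)\chi(s/R)\,s\,ds,\qquad I_R=\int_0^\infty\big(\operatorname{Re}[H(\omega s)e^{i\phi(s/R)}]\big)^2\frac{ds}s .$$
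By (6), $\int_0^\infty J_1(\omega s)^2\,ds/s=\frac12$. Therefore
$$R\Big(I_R-\frac12\Big)=\frac12\operatorname{Re}\int_0^\infty R\,H(\omega Rr)^2\big(e^{2i\phi(r)}-1\big)\frac{dr}r .$$
For all $z>0$, we have $H(z)^2=\frac2{\pi z}e^{2i(z-3\pi/4)}+O(z^{-2})$. The first term contributes $o(1)$ by the Riemann–Lebesgue lemma, and the second contributes $O(1/R)$. Hence $I_R=\frac12+o(1/R)$. Expanding $\omega^{-2}$ proves the inequality, and letting $R\to\infty$ gives the last assertion. ∎

## IV. The Trade-off Curve

We will imitate the jump from $a$ to $b$ by inputs of the form $a+(b-a)F(\nu y(t))$. This leads to the following definition.

**Definition 3.** A *profile* is an even function $F$ of type $1$, real and bounded on $\mathbb R$, with $F(0)=1$. For $\gamma\in[1,\infty]$, let
$$\delta(\gamma)=\inf\big\{\|Y_F\| : F\text{ is a profile and }\|2F-1\|\le\gamma\big\}.$$

**Theorem 1.** *Let $\gamma^\star=1-\pi\min_{\rho>0}(\sin\rho)/\rho=1.6824\ldots$.*

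*(a) We have $\delta(\gamma)\ge\pi/4$, with equality if and only if $\gamma\ge\gamma^\star$.*

*(b) The function $\delta$ is convex, is strictly decreasing on $[1,\gamma^\star]$, and satisfies $\delta(1)=4$.*

*(c) As $\gamma\downarrow1$,*
$$\delta(\gamma)=4-\big(18\pi^{-2/3}+o(1)\big)(\gamma-1)^{1/3}.$$

*Proof.* (a) Let $F$ be a profile with $Y_F$ bounded, and put $Q(\rho)=Y_F\big(\sqrt{\rho^2-\pi^2/4}\big)$. This function is even, bounded on $\mathbb R$, and of type $1$, with $Q(\pi/2)=0$ and $Q'(\pi/2)=\pi/4$. Integrate
$$\frac{\rho^2Q(\rho)}{(\rho^2-\pi^2/4)^2\sin\rho}$$
over the circles $|\rho|=(k+\frac12)\pi$. The integrals tend to zero by (1), so the residue theorem gives
$$Q'(\pi/2)=\sum_{k\ge1}\frac{4k^2}{\pi^2(k^2-1/4)^2}\,(-1)^{k+1}Q(k\pi).$$
The same identity for $-\cos\rho$ shows that the positive weights sum to one. Hence $\|Y_F\|\ge\pi/4$.

Equality forces $Q(k\pi)=(-1)^{k+1}\pi/4$ and $Q'(k\pi)=0$ for all $k\ne0$. Then $Q+\frac\pi4\cos\rho$ has double zeros at all these points, and it vanishes identically by (1) and Jensen's formula. The unique profile with $\|Y_F\|=\pi/4$ is thus
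$$F(s)=\frac\pi2\,\frac{\sin\rho}{\rho},\qquad\rho=\sqrt{s^2+\pi^2/4},$$
for which $\|2F-1\|=\gamma^\star$. For finite $\gamma$, the infimum defining $\delta$ is attained by Montel's theorem. This proves (a).

(b) Convexity follows by taking convex combinations of profiles. Together with (a), it gives strict monotonicity. For $\gamma=1$, admissible profiles are nonnegative, so Lemma 2 gives $\delta(1)\ge4$. The profile $E$ attains this value.

(c) Write $\eta=(\gamma-1)/2=32/(\pi R^3)$. The constraint becomes $-\eta\le F\le1+\eta$, and the claim becomes $\delta=4-72/(\pi R)+o(1/R)$.

*Lower bound.* Integrate by parts and apply Lemma 2 to $G=F+\eta$:
$$\|Y_F\|\ge\int_R^\infty\frac{3R^3}{s^4}Y_F(s)\,ds=\frac12\int_0^\infty F(s)\chi(s/R)\,s\,ds\ge4-\frac{48}{\pi R}-\frac34\eta R^2+o(R^{-1}).$$
Here $\frac34\eta R^2=24/(\pi R)$, as required.

*Upper bound.* We reshape the tail of $E$ by an envelope $W$. For a given $W$, put
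$$T(r)=\int_0^r\frac{W(v)-1}{v^2}\,dv-\frac1r,\qquad\mathcal I=\int_0^\infty\frac{\log W(v)}{v^2}\,dv .$$
Let $W_0$ be the $2S$-periodic function equal to $\max\{1,|r|^3\}$ on $[-S,S]$, where $S>1$. For $W=W_0$, the function $T(r)-r^2/2$ has derivative $W_0/r^2-r$. Its maximum is therefore $-3/2$, attained at $r=1$. Also, $\mathcal I\to3$ as $S\to\infty$.

Take Fejér means of the continuous function $(W_0-1)/(1-\cos(\pi r/S))$. They yield even trigonometric polynomials $W\ge1$ with $W(0)=1$ and with $|W-W_0|$ bounded by an arbitrarily small multiple of $\min\{1,r^2\}$. Since $T$ is bounded above, for any $\varepsilon>0$ we can choose $S$, then $W$, then a small $\alpha>0$ such that
$$\mathcal I\ge3-\varepsilon,\qquad T(r)-\int_0^rE(\alpha v)\,v\,dv\le-\frac32+\varepsilon\quad(r>0).\tag{8}$$

By the Fejér–Riesz theorem, $W=|q|^2$, where $q(r)=\sum_{j\ge0}m_je^{i\xi_jr}$ is a finite sum and $\xi_j=j\pi/S$. We can take the $m_j$ real, with $\sum m_j=1$ and with $\sum m_jz^j$ zero-free in the closed unit disc. Then $\log q=\sum l_j(e^{i\xi_jr}-1)$, with real and geometrically decaying $l_j$. Differentiating at zero and using $\int_0^\infty(1-\cos\xi v)v^{-2}dv=\pi|\xi|/2$, we obtain
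$$\sum_jm_j\xi_j=\sum_jl_j\xi_j=-\frac{\mathcal I}\pi,\qquad\sum_{j,k}m_jm_k|\xi_j-\xi_k|=\frac2\pi\int_0^\infty\frac{1-W}{v^2}\,dv.\tag{9}$$

For large $R$, define
$$f(s)=\sum_jm_j\Lambda\big((\tfrac12-\xi_j/R)s\big),\qquad F(s)=(1+\eta)f(s)^2-\eta E(\alpha s/R).$$
The function $f$ is even and of type $1/2$, with $f(0)=1$. It converges to $\Lambda(s/2)$ uniformly on $\mathbb R$ and in $C^2$ near zero. Hence $|f|\le1$ for large $R$, and $F$ is an admissible profile. By (6) and (9),
$$Y_{f^2}(\infty)=4+\frac{16}R\sum_{j,k}m_jm_k\min\{\xi_j,\xi_k\}+O(R^{-2})=4+\frac{16}{\pi R}\big(T(\infty)-\mathcal I\big)+O(R^{-2}).$$

Fix $r_1>0$ with $T(r_1)\le-3/2$. For $s\ge r_1R$, (7) gives
$$f(s)^2=\frac{32}{\pi s^3}\Big(W(s/R)+\operatorname{Re}\big[e^{i(s-3\pi/2)}\,\overline{q(s/R)}^{\,2}\big]+O(R^{-1})\Big).$$
Multiply by $s/2$ and integrate over $[Rr,\infty)$. The oscillating term contributes $O(R^{-2})$ after an integration by parts. Since $T'=W/r^2$, we find
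$$Y_{f^2}(Rr)=4+\frac{16}{\pi R}\big(T(r)-\mathcal I\big)+O(R^{-2})$$
uniformly for $r\ge r_1$. As $\eta R^2/2=16/(\pi R)$, (8) now gives
$$Y_F(Rr)\le4-\frac{16}{\pi R}\Big(\frac92-2\varepsilon\Big)+O(R^{-2}).$$
This also holds for $r<r_1$, because there $Y_F(Rr)\le(1+\eta)Y_{f^2}(Rr_1)$. Finally, $Y_F\ge-4\eta R^2/\alpha^2$, which tends to zero. Letting $R\to\infty$ and then $\varepsilon\to0$ proves (c). ∎

## V. System Interpolation with Bounded Inputs

In this section, $\Sigma_d$ is the ZOH model and $\beta=\max_{v\in\mathbb U}|Bv|$.

**Theorem 2.** *If $\gamma_N\to\gamma\in[1,\infty]$ and $N^2(\gamma_N-1)\to\infty$, then*
$$N^2D_N(\gamma_N)\longrightarrow2\tau\beta\,\delta(\gamma).$$
*The corresponding lower bound on the limit inferior holds for every sequence $\gamma_N\ge1$ converging to $\gamma$.*

*Proof.* For the lower bound, pass to a subsequence on which $N^2D_N(\gamma_N)\to L<\infty$. Choose $b\in\mathbb U$ and a unit vector $\ell$ with $\ell^\top Bb=\beta$, and let $a=-b$. For any $x_0\in\mathcal X$, take admissible interpolants whose errors $e=x-\bar x$ satisfy $\|e\|\le(L+o(1))N^{-2}$.

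The polynomials $p_N=\frac12(1+\ell^\top Bu/\beta)$ satisfy $p_N(\tau)=1$, $|2p_N-1|\le\gamma_N$, and
$$2\beta\int_t^\tau p_N=-\ell^\top e(t)-\int_t^\tau\ell^\top Ae.\tag{10}$$
The left side is a polynomial of degree at most $N+1$ and size $O(N^{-2})$. Markov's inequality therefore bounds $p_N$ uniformly. A subsequential limit $F$ in (5) is a profile with $\|2F-1\|\le\gamma$. Taking $t=t(s/N)$ in (10) gives $2\tau\beta|Y_F(s)|\le L$ for every $s$, so $L\ge2\tau\beta\,\delta(\gamma)$.

For the upper bound, make the following choices.

- If $\gamma>1$, take $\gamma'\in(1,\gamma)$, an optimal profile $F$ for $\gamma'$, and $\varepsilon_N=N^{-1/4}$.
- If $\gamma=1$, take $\gamma'=1$, $F=E$, and $\varepsilon_N$ with $N\varepsilon_N\to\infty$ and $\varepsilon_N^2=o(\gamma_N-1)$.

Define $F_N$ by $Y_{F_N}(s)=Y_F(s)E(\varepsilon_Ns)$, that is,
$$F_N(s)=F(s)E(\varepsilon_Ns)+2\varepsilon_N^2\,Y_F(s)\frac{E'(\varepsilon_Ns)}{\varepsilon_Ns}.$$
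This function is even and of type $1+\varepsilon_N$, with $F_N(0)=1$ and $\|2F_N-1\|\le\gamma'+O(\varepsilon_N^2)$.

Fix $\kappa\in(0,1)$, put $\nu=\kappa N$, and use the input $f=a+(b-a)F_N(\nu y)$. Since $|a_k+b_k|+|a_k-b_k|\le2$, we have $|f|_\infty\le\gamma'+O(\varepsilon_N^2)$. Moreover, $f(\tau)=b$, and the decay of $E$ and $E'$ gives $f(0)=a+o(N^{-2})$ in both cases.

Let $Z(t)=\tau\nu^{-2}Y_{F_N}(\nu y(t))$. Both $Z(0)$ and $\int_0^\tau|Z|$ are $o(N^{-2})$, because $N\varepsilon_N\to\infty$. By (3), the function $\tilde e=x_f-\bar x+B(b-a)Z$ solves
$$\dot{\tilde e}=A\tilde e-AB(b-a)Z.$$
Thus $\|\tilde e\|=o(N^{-2})$. Since $Z(\tau)=0$, all errors in (2) are $o(N^{-2})$, uniformly over steps.

For large $N$, Lemma 1 now gives interpolants that obey the bound $\gamma_N$ and have deviation at most $(2\tau\beta\,\delta(\gamma')\kappa^{-2}+o(1))N^{-2}$. Let $\kappa\to1$ and $\gamma'\to\gamma$, using Theorem 1. ∎

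The matrix $A$ does not appear in Theorem 2. It enters when the headroom is of order $N^{-2}$. Let $\sigma_\lambda(t)=B^\top e^{A^\top(\tau-t)}\lambda$, and define
$$c=8\tau\sup\left\{\frac{|B^\top\lambda|_1}{\int_0^\tau|\sigma_\lambda|_1\,dt}\ :\ \lambda\ne0,\ \text{no component of }\sigma_\lambda\text{ changes sign on }[0,\tau]\right\},\tag{11}$$
with $\sup\emptyset=0$. This number is finite by controllability.

We also define a control problem that no longer involves polynomials:
$$\Delta(g)=\max_{a,b\in\{\pm1\}^m}\ \inf_w\big\{\|e\|:\ \dot e=Ae+Bw,\ e(0)=0,\ e(\tau)=4\tau B(a-b)\big\}.$$
The infimum is over bounded measurable $w$ with $a_kw_k\le g$ for all $k$.

**Theorem 3.** *Let $\gamma_N=1+gN^{-2}$ with $g\ge0$.*

*(a) If $g<c$, then $D_N(\gamma_N)=\infty$ for all large $N$.*

*(b) If $g>c$, then $N^2D_N(\gamma_N)\to\Delta(g)<\infty$.*

*Consequently, $\Gamma_N=1+cN^{-2}+o(N^{-2})$.*

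*Proof.* Consider admissible interpolants for fixed $a,b\in\{\pm1\}^m$, along any subsequence of degrees. Put $p_k=\gamma_N-a_ku_k\ge0$ and $I_N=[\tau-\tau/N,\tau]$. If $b_k=-a_k$, then $p_k(\tau)\to2$, so (5) and Lemma 2 imply
$$\liminf N^2\int_{I_N}p_k\,dt\ge8\tau.\tag{12}$$

(a) Take $\lambda$ as in (11), with $\int_0^\tau|\sigma_\lambda|_1=1$ and $8\tau|B^\top\lambda|_1>g$. Choose $a\in\{\pm1\}^m$ with $a_k\sigma_{\lambda,k}\ge0$, and let $b=-a$. The terminal condition gives $\int_0^\tau\sigma_\lambda^\top(u-a)=0$, and hence
$$g=N^2\sum_k\int_0^\tau|\sigma_{\lambda,k}|\,p_k\,dt .$$
If admissible interpolants existed for infinitely many $N$, then (12) would give $g\ge8\tau|B^\top\lambda|_1$, a contradiction.

(b) *Finiteness.* The states reachable from zero under $a_kw_k\le g$ form a convex neighborhood of zero. Its support function is $g\int|\sigma_\lambda|_1$ if $a_k\sigma_{\lambda,k}\ge0$ for all $k$, and is infinite otherwise. In the first case,
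$$4\tau\lambda^\top B(a-b)\le8\tau|B^\top\lambda|_1\le c\int_0^\tau|\sigma_\lambda|_1 .$$
Since $g>c$, the target multiplied by some factor greater than one lies in the closure of this set. The target itself is therefore reachable. Thus $\Delta$ is finite on $(c,\infty)$, and it is continuous there because it is convex.

*Upper bound.* By taking convex combinations of interpolants, it suffices to treat $a,b\in\{\pm1\}^m$. Fix $g'\in(c,g)$ and a small $\varepsilon>0$. Approximate a nearly optimal control in $L_1$, first by a continuous control that vanishes at both ends and obeys the same bounds, and then by its Bernstein polynomials. We obtain a polynomial $w$ with $w(0)=w(\tau)=0$ and $a_kw_k\le g'$, whose response satisfies
$$\|e\|\le\Delta(g')+\varepsilon,\qquad|e(\tau)-4\tau B(a-b)|\le\varepsilon .$$
With $\nu=(1-\varepsilon)N$, set
$$f=a+(b-a)E(\nu y)+N^{-2}w .$$
Then $a_kf_k\le1+g'N^{-2}$. We also have $a_kf_k\ge-1-g'N^{-2}$ for large $N$, since $|w_k|\le g'$ near $\tau$ and $E(\nu y)\to0$ uniformly away from $\tau$.

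By (3), the function $\vartheta_N(t)=\frac{\nu^2}{4\tau}\int_0^tE(\nu y)$ takes values in $[0,1]$. It tends to zero for $t<\tau$ and to one at $t=\tau$. For large $N$,
$$N^2(x_f-\bar x)=e+4\tau\vartheta_NB(b-a)+O(\varepsilon),$$
with a constant independent of $w$. Close to $\tau$, the right side is $(1-\vartheta_N)e(\tau)+O(\varepsilon)$. Its norm is therefore at most $\Delta(g')+O(\varepsilon)$ everywhere, and the errors in (2) are $O(\varepsilon)N^{-2}$. For small $\varepsilon$, Lemma 1 gives admissible interpolants. Letting $\varepsilon\to0$ and $g'\uparrow g$ yields $\limsup N^2D_N(\gamma_N)\le\Delta(g)$.

*Lower bound.* Let $N^2D_N(\gamma_N)\to L$ along a subsequence. By Theorem 2, $L\ge8\tau\beta$. Fix $a,b\in\{\pm1\}^m$, take nearly optimal interpolants, and put $w_N=N^2(u-a)$ and $e_N=N^2(x-\bar x)$. Then $a_kw_{N,k}=g-N^2p_k\le g$.

On $I_N$, replace $w_N$ by the constant
$$\frac1{|I_N|}\Big(\int_{I_N}w_N\,dt+4\tau(1-\varepsilon)(a-b)\Big).$$
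By (12), the constraints $a_kw_k\le g$ still hold for large $N$. Since $e_N$ is bounded and $e_N(\tau)=0$, we have $B\int_{I_N}w_N=-e_N(\tau-\tau/N)+o(1)$. Up to $o(1)$, the new response therefore follows the segment from $e_N(\tau-\tau/N)$ to $4\tau(1-\varepsilon)B(a-b)$. Its norm stays below $L+o(1)$.

An additional control of size $O(\varepsilon)$ corrects the terminal state. Hence $\Delta(g+C\varepsilon)\le L+C\varepsilon$, and continuity gives $\Delta(g)\le L$. ∎

The *controllability index* $\mu$ is the least $j$ such that $[B\ AB\ \cdots\ A^{j-1}B]$ has rank $n$.

**Proposition 1.** *The constant in (11) satisfies $\lim_{\tau\downarrow0}c=8\lfloor(\mu+1)^2/4\rfloor$.*

*Proof.* Rescaling time gives $c=8\sup|z(0)|_1/\int_0^1|z|_1$. The supremum is over nonzero functions $z(s)=B^\top e^{A^\top\tau s}\lambda$ whose components do not change sign on $[0,1]$.

Let $L_j=\bigcap_{i<j}\ker B^\top(A^\top)^i$ and $V_j=B^\top(A^\top)^jL_j$. Since $A^\top L_{j+1}\subset L_j$, we have $V_0\supset\cdots\supset V_{\mu-1}\ne\{0\}$. Choose complements $L_j=M_j\oplus L_{j+1}$ and write $\lambda=\sum_{j<\mu}\tau^{-j}\lambda_j$ with $\lambda_j\in M_j$. As $\tau\to0$, the linear map $(\lambda_j)\mapsto z$ converges, in the uniform norm, to the injective map
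$$(\lambda_j)\mapsto\sum_{j<\mu}\frac{s^j}{j!}B^\top(A^\top)^j\lambda_j ,$$
whose range is $\bigoplus_js^jV_j$.

A polynomial $p$ of degree less than $\mu$ that is nonnegative on $[0,1]$ satisfies the classical sharp inequality
$$p(0)\le\lfloor(\mu+1)^2/4\rfloor\int_0^1p .$$
Indeed, the constant is the reciprocal of the endpoint weight in the Radau rule for odd $\mu$, and in the Lobatto rule for even $\mu$. Equality holds for a nonnegative polynomial vanishing at all other nodes. Applying the inequality componentwise to limits of normalized maximizers proves the upper bound.

For the lower bound, take an extremal $p$ and $0\ne v\in V_{\mu-1}$. Choose $v'\in V_0$ close to $v$, with $v'_k\ne0$ whenever the $k$-th column of $B$ is nonzero. For $\varepsilon>0$, the function $pv+\varepsilon v'$ lies in the limiting range, and those components have no zeros on $[0,1]$. The other components of $z$ vanish for every $\tau$. The corresponding $(\lambda_j)$ is thus admissible for small $\tau$. Let $\tau\to0$ and then $\varepsilon\to0$. ∎

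## VI. Bounded Interpolation for Control Synthesis

We now allow an arbitrary model $\Sigma_d$ and assume no regularity of the input that executes the plan.

**Theorem 4.** *Fix $\gamma\in[1,\infty)$. There exist $C$ and $N_0$, depending only on $(A,B,\tau,\mathcal X,\gamma)$, with the following property. Let $(x_0,a,b)$ be a step. Suppose that a measurable input $u_*$ with $|u_*|_\infty\le\gamma$ steers $x_0$ to $A_dx_0+B_da$ in time $\tau$, and that its state $x_*$ stays in a convex set $\Omega$. Then, for $N\ge N_0$, the step has an $N$-th order interpolant with*
$$|u(t)|_\infty\le\gamma+CN^{-2},\qquad\operatorname{d}(x(t),\Omega)\le CN^{-2}\qquad(0\le t\le\tau).$$
*In general, neither exponent can be improved.*

*Proof.* Let $k$ be a Jackson kernel [14], that is, an even nonnegative trigonometric polynomial of degree at most $N/4$ with $\int_{-\pi}^\pi k=1$ and $\int_{-\pi}^\pi s^2k(s)\,ds=O(N^{-2})$. Convolve $x_*(t(\theta))$ and $u_*(t(\theta))$ with $k$. The results are $\hat x(t(\theta))$ and $\hat u(t(\theta))$ for polynomials $\hat x,\hat u$ of degree at most $N/4$. On $[0,\tau]$, they satisfy $\hat x\in\overline\Omega$ and $|\hat u|_\infty\le\gamma$. Since $t'(0)=t'(\pi)=0$, we have $\hat x-x_*=O(N^{-2})$ at both endpoints.

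Put $z(\theta)=(Ax_*+Bu_*)(t(\theta))$, which is bounded. The residual of the dynamics is
$$\begin{aligned}\frac{d}{d\theta}\hat x(t(\theta))-t'(\theta)(A\hat x+B\hat u)&=\int k(s)\big(t'(\theta+s)-t'(\theta)\big)z(\theta+s)\,ds\\&=\int s\,k(s)\,(t''z)(\theta+s)\,ds+O(N^{-2}).\end{aligned}$$
A primitive of $t''z$ is Lipschitz, and $\int sk=0$. The integral of the residual over any subinterval of $[0,\pi]$ is therefore $O(N^{-2})$. By Grönwall's inequality, the response to $\hat u$ from $x_0$ is within $O(N^{-2})$ of $\hat x$.

Let $q_1(t)=(t/\tau)E(Ny(t)/2)$ and $q_0(t)=q_1(\tau-t)$, and set
$$f=(1-q_0-q_1)\hat u+q_0a+q_1b .$$
This is a convex combination, so $|f|_\infty\le\gamma$. We also have $f(0)=a$ and $f(\tau)=b$, while (3) gives $\int_0^\tau|f-\hat u|=O(N^{-2})$. Condition (4) holds with $\kappa=4/5$ and small $\zeta$. Lemma 1 now gives the interpolant.

The input exponent is optimal by Theorem 3, applied to any system with $c>0$. For the state exponent, take the ZOH model of $\dot x=-x+u$, with $x_0=a=-1$, $b=1$, and $\Omega=\{-1\}$. The proof of the lower bound in Theorem 2 forces a violation of at least $(\pi\tau/2+o(1))N^{-2}$, whatever the input amplitude. ∎

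## VII. Examples

**Example 1.** For $\dot x=u$ and even $N=2M\ge4$, the gain can be computed exactly. Take $a=1$ and $b=-1$. The input has degree at most $2M-1$ and mean one, so the Lobatto rule gives
$$1\le\gamma\Big(1-\frac2{M(M+1)}\Big).$$
Let $P_M$ be the shifted Legendre polynomial on $[0,\tau]$. Equality is attained by
$$u(t)=\gamma-\big(\gamma-1+2t/\tau\big)\big(P_M'(t)/P_M'(\tau)\big)^2,$$
which takes values in $[-1,\gamma]$. Symmetry, constant inputs, and convex combinations cover the other steps. Hence
$$\Gamma_N=1+\frac8{(N-2)(N+4)},$$
in agreement with the value $c=8$ from (11).

**Example 2.** Consider the double-integrator robot of [1], with $\tau=0.2$ and with its ZOH model. The functions $\sigma_\lambda$ are affine, so $c=16$. As $\varepsilon\to0$, a relative headroom $\varepsilon$ thus requires degree asymptotic to $4/\sqrt\varepsilon$. For fixed $\gamma>1$, we have $N^2D_N(\gamma)\to0.4\,\delta(\gamma)$. This limit falls from $1.6$ near $\gamma=1$ to $\pi/10$ at $\gamma=\gamma^\star$, and a stronger actuator does not reduce it further.

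## VIII. Conclusion

For the ZOH model of a controllable linear system with box-bounded inputs, we determined the leading behavior in $N$ of the least input amplitude and the least intersample deviation. Headroom of order $N^{-2}$ decides feasibility, with a threshold that depends only on the controllability index in the fast-sampling limit. Above that scale, the deviation follows a single curve for all systems, and headroom beyond about $68\%$ brings no leading-order improvement.

The asymptotic results hold for fixed $\tau$. We have not decided the borderline case $g=c$ of Theorem 3, and we have no closed form for $\delta$ on $(1,\gamma^\star)$.
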